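\documentclass{siamltex}
\usepackage{amsmath}

\newcommand{\prob}{\mbox{Prob}}
\newcommand{\E}{\mbox{E}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}

\begin{document}

\title{Bidding Algorithms for Multiple-Object Auctions \\
in Which the Order of the Bids Leaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simultaneous auctions of $n$ equally valuable objects under budget
constraints. An adversary knows the algorithms of the other bidders and also
learns how each of them has ranked his bids, but not the amounts. With two
bidders and equal budgets, this leak lowers the disadvantaged bidder's
optimal expected winnings from $n/2$ to $n/e$, up to two objects. If the
adversary's budget is $R$ times as large, the corresponding number is
$ne^{-R}$. We give a closed-form bidding algorithm that is optimal to within
one object. Next, suppose that $k$ bidders have equal budgets, where
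$3\le k\le n$, and that the disadvantaged ones independently run a common
algorithm. The least share to which they can hold the adversary is
$(\ln k-\ln\ln k+O(1))/k$. With different algorithms it is
$1-e^{-1/(k-1)}+O(1/n)$. Finally, for two bidders with equal budgets, let the
adversary also open $t$ bids of his choice. If $t\to\infty$ and $t=o(n)$,
the disadvantaged bidder's optimal expected winnings are $(1+o(1))\,n/(2t)$.
\end{abstract}

\begin{keywords}
auction theory, bidding algorithms, Colonel Blotto games, information leakage
\end{keywords}

\begin{AMS}
60C05, 68W20, 91A05, 91A06, 91B26
\end{AMS}

\section{Introduction}
A bidder who divides a fixed budget among several sealed-bid auctions depends
on secrecy. A single rival who has the same budget and sees all the bids can
concede one object and take the rest. Secrecy can also fail in part.
Order-preserving encryption \cite{BCLO}, for example, lets anyone who holds
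two ciphertexts under the same key tell which plaintext is larger. A
bidder's priorities among the objects may also be known when his figures are
not. This paper determines how much such knowledge is worth.

Kao, Qi, and Tan \cite{KQT} studied a multiple-object auction in which an
adversary knows the algorithms of the other bidders but none of their random
choices. With $n$ objects and two bidders, they showed that the disadvantaged
bidder can still expect $n/2$ objects. With $k$ bidders, where $k$ divides
$n$, they gave a common algorithm that holds the adversary to $n/k$. Their
auction is a Colonel Blotto game. The two-player game was solved by Gross and
Wagner \cite{GW} for equal budgets and by Roberson \cite{Rob} for unequal
ones, and Boix-Adser\`a, Edelman, and Jayanti \cite{BEJ} constructed further
multiplayer equilibria. Kao et al.\ also introduced
\emph{position-randomized} algorithms, which apply a random permutation to a
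fixed sequence of bids. Chen, Kao, and Lu \cite{CKL} found the best such
algorithms for two bidders with arbitrary budgets.

A position-randomized algorithm exposes the amounts and hides the
permutation. With two equal budgets, the best one loses less than one object
by doing so \cite{KQT}. We ask the reverse question. What can a bidder secure
if the permutation is exposed and only the amounts are hidden?

Other kinds of leaks have been examined before. Alon et al.\ \cite{AEFT} let
the adversary in a zero-sum game learn a bounded number of bits about the
realized strategy. Xu et al.\ \cite{Xu} let the status of a target leak in a
security game. For Blotto games and their Lotto relaxations, there is work on
scouting \cite{BGL}, binary sensors \cite{DPM}, and voluntary announcements
\cite{CPM}. With two bidders, our question amounts to a Blotto game in which
one player must allocate monotonically while the other is free. The closest
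game we know is that of Rubinstein-Salzedo and Zhu \cite{RZ}, who impose
monotonicity on both players and treat two and three battlefields. Paarporn
and Marden \cite{PM} study a different one-sided restriction, under which a
player may enter only one contest. We are not aware of earlier results on a
leak of the order.

Our model is the following.
\begin{itemize}
\item An adversary $\A$ and $m=k-1\ge1$ disadvantaged bidders compete for
$n\ge k$ objects. Each wants to win as many as possible on average.

\item Each bidder places a nonnegative bid on every object, and his bids sum
to at most his budget. All budgets are 1, except where we give $\A$ a budget
$R>0$.

\item An object goes to its highest bidder, and $\A$ wins ties. (Remark: By
Lemma~\ref{l:ties}, changing the tie rule or forbidding zero bids changes
the optimal values by at most one object.)

\item The algorithm of a disadvantaged bidder outputs a sequence
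$b_1\ge\cdots\ge b_n$ and a \emph{ranking}, that is, a bijection from the
objects to $\{1,\ldots,n\}$. The object of rank $r$ receives the bid $b_r$.
The two outputs may have any joint distribution, so every randomized bidding
algorithm has this form. Different bidders randomize independently.

\item $\A$ knows all the algorithms and sees all the rankings before he bids.
\end{itemize}

A bid of rank $r$ cannot exceed $1/r$, so $\A$ can beat it with certainty by
bidding $1/r$. This looks wasteful, since these upper bounds sum to about
$\ln n$ while the true bids sum to at most 1. We show that a suitable
randomization of the amounts leaves $\A$ essentially nothing better to do.
With two bidders, the disadvantaged bidder then wins $ne^{-R}$ objects, up to
an error of less than two. When the ranking is secret, he wins $n/(2R)$ for
$1\le R\le n/2$ \cite{Rob}. The leak thus makes his share decay exponentially
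in the budget ratio.

Section~\ref{s:two} proves this result. Section~\ref{s:many} treats several
disadvantaged bidders. We find the value to within one object for any fixed
rankings, and its limit for uniformly random rankings. We then show that
against the best common algorithm, $\A$ wins $\ln k-\ln\ln k+O(1)$ times his
fair share. In \S\ref{s:open}, there are two bidders with equal budgets, and
$\A$ may also open $t$ bids. The disadvantaged bidder keeps
$(1+o(1))\,n/(2t)$ objects when $t\to\infty$ and $t=o(n)$.
Section~\ref{s:ext} gives two extensions and lists the cases that we leave
open.

We write $W(\cdot)$ for the expected number of objects that a bidder wins,
and $x_+$ for $\max\{x,0\}$. When bounding $W(\A)$ from above, we may
condition on $\A$'s own random choices and so take him to be deterministic.

\section{The Two-Bidder Case}\label{s:two}
In this section there is one disadvantaged bidder $\B$, and $\A$ has budget
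$R$. Let $V(n,R)$ be the supremum, over $\B$'s algorithms, of the value of
$W(\B)$ that the algorithm guarantees. Let
\[
h(j)=\sum_{r=j+1}^{n}\frac1r,\qquad
j^*=\min\{j\ge0: h(j)\le R\}.
\]

\subsection{$\B$'s Bidding Algorithm}
We begin with the limit on what $\B$ can achieve.

\begin{lemma}\label{l:sure}
$\A$ can ensure that $\B$ never wins more than $j^*$ objects.
\end{lemma}
\begin{proof}
We have $rb_r\le b_1+\cdots+b_r\le1$. Hence $\A$ wins every rank $r>j^*$ by
bidding $1/r$ on it. These bids sum to $h(j^*)\le R$.
\end{proof}

For an integer $\ell$ with $1\le\ell\le n$, the \emph{$\ell$-split} chooses
the amounts as follows. Draw $\xi$ uniformly from $(0,1]$, independently of
the ranking, and set
\[
p=\min\{n,\lfloor\ell/\xi\rfloor\},\qquad
b_1=\cdots=b_p=\frac1p,\qquad b_{p+1}=\cdots=b_n=0.
\]

\begin{lemma}\label{l:split}
Under the $\ell$-split, for every rank $r$ and every $y\ge0$,
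\[
\prob\{b_r>y\}\ \ge\ \min\{1,\ell/r\}-\ell y.
\]
\end{lemma}
\begin{proof}
The event $b_r>y$ occurs if $p\ge r$ and $1/p>y$. The first condition holds
with probability $\min\{1,\ell/r\}$. Since $1/p\ge\xi/\ell$, the second
fails with probability at most $\ell y$.
\end{proof}

\begin{theorem}\label{t:two}
For all $n\ge2$ and $R>0$,
\[
j^*-1<V(n,R)\le j^*
\qquad\mbox{and}\qquad
ne^{-R}-2<V(n,R)<ne^{-R}+1.
\]
If $j^*\ge1$, the $j^*$-split with any ranking guarantees $W(\B)>j^*-1$.
\end{theorem}
\begin{proof}
Lemma~\ref{l:sure} gives $V(n,R)\le j^*$. The bound $V(n,R)>j^*-1$ is trivial
if $j^*=0$. Otherwise let $\ell=j^*$, and let $a_r$ be $\A$'s bid on rank
$r$. By Lemma~\ref{l:split},
\[
W(\B)\ge\sum_{r=1}^n\bigl(\min\{1,\ell/r\}-\ell a_r\bigr)
\ge\ell\,(1+h(\ell)-R).
\]
The minimality of $j^*$ gives $h(\ell)=h(\ell-1)-1/\ell>R-1/\ell$, so the
right side exceeds $\ell-1$.

Since $R\ge h(j^*)\ge\ln\frac{n+1}{j^*+1}$, we have $j^*>ne^{-R}-1$. Since
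$h(j)\le\ln(n/j)$ for $j\ge1$, we have $j^*\le\lceil ne^{-R}\rceil$.
\end{proof}

{\it Remark.} For $R=1$, the number $j^*$ is also the number of candidates
that the optimal rule passes over in the secretary problem with $n+1$
candidates \cite{GM}.

\subsection{Comparing the Split with Earlier Algorithms}
As in \cite[Lemma 2.2]{KQT}, the analysis works by bounding the return on each
unit of $\A$'s money. To make the bid $1/r$ necessary, $\B$ must sometimes bid
close to $1/r$ at rank $r$, which forces a nearly equal split over $r$
objects. To keep the return at most $\ell$, we take
$\prob\{p\ge r\}=\ell/r$ for $r\ge\ell$. This is a truncated equal-revenue
distribution, a standard device in pricing, where it also leads to the
constant $1/e$ \cite{BS}.

No algorithm that is optimal for a secret ranking can take the place of the
split. This follows from the next lemma, because
$\frac12\ln2\approx0.347$ while $1/e\approx0.368$.

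\begin{lemma}
Let $R=1$. An algorithm that guarantees $W(\B)\ge n/2$ when its ranking is
secret guarantees at most $\frac12n\ln2+O(1)$ when its ranking leaks.
\end{lemma}
\begin{proof}
Without seeing the ranking, $\A$ can make each of his bids uniform on
$[0,2/n]$ \cite[Lemma 2.4]{KQT}. Then
$W(\B)=\E\sum_r\min\{1,nb_r/2\}$, which reaches $n/2$ only if $b_1\le2/n$
almost surely. So, after the leak, the bid $\min\{1/r,2/n\}$ wins rank $r$.
The ranks $r>n/2$ cost $\ln2+O(1/n)$ in total, and the remaining money buys
$\frac12(1-\ln2)n-O(1)$ further objects.
\end{proof}

\section{The Multiple-Bidder Case}\label{s:many}
All budgets are now 1. The \emph{value} of a class of algorithms for the $m$
disadvantaged bidders is the infimum, over that class, of the largest $W(\A)$
that $\A$ can obtain. Let $r_i$ be the smallest rank that any disadvantaged
bidder gives to object $i$. Define
\[
K=\max\Bigl\{|I|:\ \sum_{i\in I}\frac1{r_i}\le1\Bigr\},
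\qquad
\Lambda_\ell=\ell+\sum_{i=1}^n\Bigl(1-\frac{\ell}{r_i}\Bigr)_+,
\]
where $I$ ranges over sets of objects. Both quantities depend only on the
rankings.

\begin{lemma}\label{l:both}
Against any algorithms, $\A$ can win $K$ objects with certainty. If all the
disadvantaged bidders use the $\ell$-split, then, conditional on the
rankings, $\A$ wins at most $\Lambda_\ell$ objects on average.
\end{lemma}
\begin{proof}
No rival bid on object $i$ exceeds $1/r_i$, which proves the first statement.
For the second, apply Lemma~\ref{l:split} to a bidder who gives $i$ the rank
$r_i$. A bid $a_i$ wins $i$ with probability at most
$(1-\ell/r_i)_++\ell a_i$. Now sum over $i$.
\end{proof}

We first let the bidders use different algorithms.

\begin{theorem}\label{t:fixed}
For any fixed $m$ rankings, the value of the algorithms with those rankings
lies in $[K,K+1)$. The value of the class of all algorithms, not necessarily
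identical, differs from $n(1-e^{-1/m})$ by less than $2$.
\end{theorem}
\begin{proof}
Number the objects so that $r_1\le\cdots\le r_n$, and let $j=n-K$. Since
$r_1=1$ and $n\ge2$, we have $j\ge1$. The maximality of $K$ gives
$\sum_{i\ge j}1/r_i>1$. With $\ell=r_j$,
\[
\Lambda_\ell=\ell+(K+1)-\ell\sum_{i\ge j}\frac1{r_i}<K+1.
\]
The first statement now follows from Lemma~\ref{l:both}.

At most $mr$ objects have $r_i\le r$, so $r_i\ge\lceil i/m\rceil$ for any
rankings. Equality holds for all $i$ if the objects are dealt to the bidders
in turn and each bidder ranks his own objects first. The least possible $K$
is therefore $n-j$, where $j\ge1$ is least with
$\sum_{i>j}1/\lceil i/m\rceil\le1$. By Lemma~\ref{l:both} and the first
statement, the value lies in $[n-j,n-j+1)$. For $1\le q\le n$,
\[
m\ln\frac{n+m}{q+m}\le\sum_{i>q}\frac1{\lceil i/m\rceil}\le m\ln\frac nq.
\]
Hence $ne^{-1/m}-1\le(n+m)e^{-1/m}-m\le j\le\lceil ne^{-1/m}\rceil$.
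\end{proof}

Dealing out the objects requires coordination. A bidder who treats the
objects symmetrically has a uniformly random ranking instead. Let
$s\in(0,1)$ be the unique solution of
\begin{equation}\label{e:s}
\int_s^1\frac{m(1-u)^{m-1}}{u}\,du=1.
\end{equation}

\begin{theorem}\label{t:uniform}
Fix $k\ge2$ and let $n\to\infty$. The value of the algorithms whose rankings
are uniformly distributed is $((1-s)^m+o(1))\,n$. It is attained
asymptotically by the $\lceil sn\rceil$-split.
\end{theorem}
\begin{proof}
For distinct objects $i$ and $j$, the pair $(r_i/n,r_j/n)$ converges in
distribution to two independent variables with density $m(1-u)^{m-1}$ on
$[0,1]$. Computing the first two moments shows that, for every bounded
piecewise continuous $f$,
\[
\frac1n\sum_if(r_i/n)\ \longrightarrow\ \int_0^1f(u)\,m(1-u)^{m-1}\,du
\]
in probability. Fix $s'\in(s,1)$. With probability tending to 1, the objects
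with $r_i>s'n$ satisfy $\sum1/r_i<1$ and number $((1-s')^m+o(1))n$. Letting
$s'$ decrease to $s$ gives $\liminf\E K/n\ge(1-s)^m$. For
$\ell=\lceil sn\rceil$, equation (\ref{e:s}) gives
\[
\frac{\E\Lambda_\ell}{n}\ \longrightarrow\
s+\int_s^1\Bigl(1-\frac su\Bigr)m(1-u)^{m-1}\,du=(1-s)^m.
\]
Lemma~\ref{l:both} completes the proof.
\end{proof}

For $k=2,3,4$, these shares are approximately $0.632$, $0.488$, and $0.405$.

We now adopt the assumption of \cite{KQT} that all the disadvantaged bidders
run the same algorithm, which may be arbitrary. Let $V_k(n)$ be the value of
this class. For position-randomized algorithms with a secret permutation, the
uniform distribution is the best choice \cite[\S4]{KQT}. The corresponding
statement is false here.

\begin{lemma}\label{l:shift}
For every fixed $k\ge3$, $\limsup_{n\to\infty}V_k(n)/n<(1-s)^m$.
\end{lemma}
\begin{proof}
With lower limit $1/e$, the integral in (\ref{e:s}) equals $2/e$ if $m=2$ and
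is at most $e(1-1/e)^m<1$ if $m\ge3$. Thus $s<1/e$. Let
$\gamma(u)=\min\{1,s/u\}$ and
\[
\psi(\theta)=\theta s+\int_0^1
\max\{(1-\gamma(u))^m,\ 1-\theta\gamma(u)\}\,du.
\]
Then $\psi(1)=s+\int_0^1(1-\gamma(u))\,du$. At $\theta=1$, the right
derivative of the integrand is $0$ for $u\le s$ and $-s/u$ for $u>s$. By
dominated convergence, the right derivative of $\psi$ is
$s-s\ln(1/s)<0$. Fix $\theta>1$ with $\psi(\theta)<\psi(1)$.

Let each bidder use the $\ell$-split with $\ell=\lceil sn\rceil$, and rank the
objects by a uniformly random cyclic shift of one fixed order. Each $r_i$ has
the same distribution as in Theorem~\ref{t:uniform}, so
$\E\Lambda_\ell/n\to(1-s)^m$.

For $0<\delta<1/2$, consider the event that every shift is within cyclic
distance $\delta n$ of the first bidder's. Its probability is at least
$\delta^{m-1}$. Condition on rankings in this event. With at most $2\delta n$
exceptions, an object of rank $un$ for the first bidder has all its ranks
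within $\delta n$ of $un$. Hence
$\Lambda_\ell/n=\psi(1)+O(\delta)+o(1)$, where the constants depend only on
$k$. By Lemma~\ref{l:split} and the independence of the bidders, a bid $y$
wins such an object with probability at most
\[
\min\{1,\,1-\gamma(u)+\ell y\}^m+O(\delta)+o(1).
\]
For $\gamma\in[0,1]$, the function $z\mapsto\min\{1,1-\gamma+z\}^m-\theta z$
is convex on $[0,\gamma]$ and decreasing beyond $\gamma$. It is therefore at
most $\max\{(1-\gamma)^m,1-\theta\gamma\}$ for $z\ge0$. Taking $z=\ell y$ and
summing over the objects, we find that $\A$ wins at most
$(\psi(\theta)+O(\delta)+o(1))n$ objects on average.

For a small fixed $\delta$, this improves on the bound $\Lambda_\ell$ by
$\Omega(n)$, on an event whose probability is bounded away from 0. Outside
that event, the bound $\Lambda_\ell$ still applies.
\end{proof}

A lower bound on $V_k(n)$ must therefore cover every distribution of the
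ranking. The following variance estimate does so.

\begin{lemma}\label{l:var}
Suppose that the $m$ rankings are independent and identically distributed.
For $1\le r\le n$, let $N_r$ be the number of objects with $r_i>r$, and let
$\mu_r=\E N_r$. Then $\mu_r\ge n(1-r/n)^m$, and the variance of $N_r$ is at
most $2r\mu_r$.
\end{lemma}
\begin{proof}
Let $S$ be the set of objects to which one bidder gives the ranks
$1,\ldots,r$. Put $q_i=\prob\{i\in S\}$ and $q_{ij}=\prob\{i,j\in S\}$, so
that $\sum_iq_i=r$ and $\sum_jq_{ij}=rq_i$. Since $\mu_r=\sum_i(1-q_i)^m$,
the first claim follows from convexity.

The covariance of the indicators of $r_i>r$ and $r_j>r$ is
\[
C_{ij}=(1-q_i-q_j+q_{ij})^m-(1-q_i)^m(1-q_j)^m.
\]
Suppose that $q_i\le q_j$, where $i=j$ is allowed. If $q_i=0$, then
$C_{ij}=0$. Otherwise consider the convex function
$x\mapsto(1-q_i-q_j+x)_+^m$ on $[0,q_i]$. At $0$ it is at most
$(1-q_i)^m(1-q_j)^m$. At $q_i$ it equals $(1-q_j)^m\le(1-q_i)^m$. Evaluating
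it at $q_{ij}$ gives $C_{ij}\le(q_{ij}/q_i)(1-q_i)^m$. Consequently,
\[
\sum_{i,j}C_{ij}\le
2\sum_{i:\,q_i>0}(1-q_i)^m\sum_j\frac{q_{ij}}{q_i}\le2r\mu_r.
\]
\end{proof}

\begin{theorem}\label{t:identical}
Let $n\ge k\ge3$, and let $w>0$ satisfy $we^w=m$. Then
\[
(w-12)\frac nm-13\ \le\ V_k(n)\ \le\ (w+1)\frac nm+2.
\]
In particular, $V_k(n)=\frac nk(\ln k-\ln\ln k+O(1))$, with an absolute
implied constant.
\end{theorem}
\begin{proof}
Both bounds use the inequality
\begin{equation}\label{e:geo}
\sum_{j\ge0}e^{-mj/n}\le1+\frac nm.
\end{equation}

For the upper bound, take uniform rankings and the $\ell$-split with
$\ell=\lceil wn/m\rceil$. Then $\prob\{r_i>r\}\le e^{-mr/n}$ and
$n/\ell\le m/w=e^w$. Since $(1-\ell/r_i)_+\le(r_i-\ell)_+/\ell$,
\[
\E\Lambda_\ell\le\ell+\frac n\ell\sum_{r\ge\ell}e^{-mr/n}
\le\ell+1+\frac nm\le(w+1)\frac nm+2.
\]

For the lower bound, fix any common algorithm. If $N_r\ge r$, then there are
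$r$ objects with $1/r_i<1/r$, and so $K\ge r$. Let $1\le r\le wn/m$ and
$x=r/n$. Since $m\ge2$, we have $w>\ln2$ and $x\le w/m=e^{-w}<1/2$. Hence
$\ln(1-x)\ge-x-x^2$, and also $mx^2\le we^{-w}\le1/e$. By
Lemma~\ref{l:var},
\[
\mu_r\ge ne^{-mx-1/e}\ge\tfrac23\,ne^{-mx}.
\]
If $\mu_r\ge2r$, Lemma~\ref{l:var} and Chebyshev's inequality give
$\prob\{N_r<r\}\le8r/\mu_r$. If $\mu_r<2r$, the same bound is trivial. Thus
\[
\prob\{K<r\}\le12xe^{mx}\le12e^{mr/n-w}.
\]
Summing over $r\le wn/m$ and using (\ref{e:geo}), we obtain
\[
\E K\ge\lfloor wn/m\rfloor-12(1+n/m)\ge(w-12)\frac nm-13.
\]
Lemma~\ref{l:both} turns these estimates into the stated bounds on $V_k(n)$.
The last statement follows from $w=\ln k-\ln\ln k+O(1)$ and $n\ge k$.
\end{proof}

{\it Remark.} For large $k$, the rankings give $\A$ almost all that the bids
themselves would. Suppose that he sees every bid, and that each disadvantaged
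bidder divides his budget equally over a uniformly random set of
$p=\lceil n(\ln m)/m\rceil$ objects. On average at most $n/m$ objects receive
no positive bid, and $\A$ can afford at most $p$ others. So he wins at most
$(\ln m+1)n/m+1$, which is $(1+o(1))V_k(n)$ as $k\to\infty$.

\section{Bidding Algorithms Against Opened Bids}\label{s:open}
We return to two bidders with equal budgets. After seeing the ranking, $\A$
may now \emph{open} up to $t$ of $\B$'s bids and learn their amounts. He may
choose them at random, and each choice may depend on the amounts already
seen. Let $U(n,t)$ be the supremum of the values of $W(\B)$ that $\B$ can
guarantee.

Opening $o(n)$ bids does little harm when the ranking is secret. Rescale both
budgets to $n(n+1)/2$, and let $\B$ permute the bids $1,\ldots,n$ uniformly,
as in \cite[\S4]{KQT}. Given $t$ opened bids, any other bid is at most $y$
with probability at most $y/(n-t)$. Hence
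$W(\A)\le t+\frac{n(n+1)}{2(n-t)}$, which is $n/2+o(n)$ if $t=o(n)$.

Once the ranking is known, an opened bid bounds all the bids of later rank.
$\A$'s task then resembles the approximation of a monotone function from $t$
samples \cite{Kie}.

\begin{lemma}\label{l:openupper}
For all $t\ge0$, $U(n,t)\le\lceil n/(t+1)\rceil$. If $t\to\infty$ and
$t=o(n)$, then $U(n,t)\le(1+o(1))\,n/(2t)$.
\end{lemma}
\begin{proof}
Given a set of opened ranks, let $r'$ denote the largest opened rank that is
at most $r$. The bid $a_r=b_{r'}$ wins rank $r$.

For the first claim, let $d=\lceil n/(t+1)\rceil$. $\A$ opens those of the
ranks $d+1,2d+1,\ldots$ that are at most $n$, of which there are at most $t$.
He bids $a_r$ on every rank $r>d$. Since $a_r\le b_{r-d}$, these bids sum to
at most 1.

For the second claim, put
\[
q=\lceil\sqrt t\,\rceil,\qquad d=\Bigl\lceil\frac n{t-q-3}\Bigr\rceil,
\qquad f=\lceil d/q\rceil,\qquad D=f+d.
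\]
Then $D\le n$ for large $t$. $\A$ opens the ranks $f+1,2f+1,\ldots$ up to
$D$, the rank $D$ itself, and all ranks beyond $D$ in a uniformly random
residue class modulo $d$. These are at most $(q+1)+1+(t-q-2)=t$ ranks. He
tentatively bids $a_r$ on every rank $r>f$.

For $f<r\le D$ we have $b_D\le a_r\le b_{r-f}$. The tentative bids therefore
exceed his budget by at most
\[
X=\sum_{r>D}(a_r-b_r)=\sum_{i=D}^{n-1}(b_i-b_{i+1})\,\nu_i,
\]
where $\nu_i$ is the number of consecutive unopened ranks immediately after
$i$. Fix $\B$'s sequence. We have $\nu_i\le d-1$ and $\E\nu_i\le(d-1)/2$, so
$X\le(d-1)b_D$ and $\E X\le(d-1)b_D/2$.

$\A$ now withdraws his bids on the $d$ ranks $f+1,\ldots,D$, one at a time,
until he is within budget. If $b_D=0$, he withdraws none. Otherwise he
withdraws at most $\lceil X/b_D\rceil\le d$. Hence
$W(\B)\le f+(d-1)/2+1=(1+o(1))\,n/(2t)$.
\end{proof}

To match this bound, $\B$ starts from the arithmetic sequence of \cite{KQT}
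and raises it to a constant on a few short random intervals. The intervals
cost him very little. They are nevertheless likely enough that $\A$ gains
almost nothing by bidding less than the last amount he has opened.

\begin{lemma}\label{l:openlower}
If $t\to\infty$ and $t=o(n)$, then $U(n,t)\ge(1-o(1))\,n/(2t)$.
\end{lemma}
\begin{proof}
Let
\[
L=\lceil nt^{-7/8}\rceil,\quad M=\lfloor n/L\rfloor,\quad \eta=t^{-1/2},
\quad \sigma=\eta ML^2,\quad v=\Bigl\lceil\frac{L^2}{2\eta n}\Bigr\rceil.
\]
Then $\sigma=O(n^2t^{-11/8})$ and $v=O(nt^{-5/4}+1)$, and we have
\begin{equation}\label{e:par}
M\sim t^{7/8},\qquad ML\sim n,\qquad \sigma=o(n^2/t),\qquad v=o(n/t).
\end{equation}
Rescale both budgets to $n(n+1)/2+\sigma$, and let $c_r=n+1-r$.

{\it The algorithm.} $\B$ uses a fixed ranking and divides the first $ML$
ranks into $M$ blocks of $L$ consecutive ranks. He \emph{raises} each block
independently with probability $\eta$. To raise a block, he chooses a
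uniformly random pair $i<j$ of its ranks and sets $b_r=c_i$ for
$i\le r\le j$. All other bids are $b_r=c_r$. The resulting sequence is
nonincreasing, and $b_r\ge c_r$ for all $r$.

Raising a block costs at most $L^2/2$. So the budget is exceeded only if the
number $Z$ of raised blocks exceeds $2\eta M$. By the Chernoff bound, this has
probability at most $e^{-\eta M/3}=o(1/t)$. In that event $\B$ submits
$c_1,\ldots,c_n$ instead. Against any adversary, this repair changes $W(\B)$
by $o(n/t)$. We may therefore analyze the algorithm without it.

{\it What $\A$ learns.} Fix a deterministic $\A$, and condition on the ranks
he opens and the amounts he sees. The conditioning event says only that these
ranks carry these amounts. It is an intersection of events that each concern
one block. Since the blocks are independent, each is conditioned only on its
own opened bids.

Call a block \emph{quiet} if $b_r=c_r$ at all its opened ranks. A \emph{run}
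is a maximal interval of unopened ranks within a quiet block. If $r$ belongs
to a run, and at least $v$ ranks of that run are greater than or equal to
$r$, let $u_r$ be the number of ranks of the run that are less than $r$. For
all other $r$, let $u_r=0$. We claim that, conditionally, for all $r$ and all
$y\ge0$,
\begin{equation}\label{e:key}
\prob\{b_r>y\}\ \ge\ \frac{c_r+u_r-y}{n}.
\end{equation}

If $y<c_r$, the left side is 1, and the claim holds because
$c_r+u_r=c_{r-u_r}\le n$. If $y\ge c_r+u_r$, it is trivial. So let $y=c_r+z$
with $0\le z<u_r$. The run of $r$ contains at least $(u_r-z)v$ pairs $(i,j)$
with $i<r-z$ and $j\ge r$. Raising the block at such a pair gives
$b_r=c_i>y$ and agrees with every opened bid of the block. Each of these
outcomes has prior probability at least $2\eta/L^2$, and hence conditional
probability at least $2\eta/L^2$. Thus
\[
\prob\{b_r>y\}\ge(u_r-z)\,\frac{2\eta v}{L^2}\ge\frac{u_r-z}{n},
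\]
which proves (\ref{e:key}).

{\it The count.} Apply (\ref{e:key}) to $\A$'s bids, sum over $r$, and remove
the conditioning. Since his budget is $\sum_rc_r+\sigma$,
\begin{equation}\label{e:sum}
W(\B)\ge\frac1n\Bigl(\E\sum_ru_r-\sigma\Bigr).
\end{equation}
A run of length $\lambda$ contributes at least $(\lambda-v)_+^2/2$ to
$\sum_ru_r$. There are at most $t+M$ runs. Every block that is not raised is
quiet, so their total length is at least $(M-Z)L-t$. By the Cauchy--Schwarz
inequality,
\[
\sum_ru_r\ \ge\ \frac{\bigl((M-Z)L-t-(t+M)v\bigr)_+^2}{2(t+M)}.
\]
The right side is convex in $Z$, and $\E Z=\eta M$. Jensen's inequality and
(\ref{e:par}) give $\E\sum_ru_r\ge(1-o(1))\,n^2/(2t)$. The lemma follows from
(\ref{e:sum}) and (\ref{e:par}).
\end{proof}

\begin{theorem}\label{t:open}
For two bidders with equal budgets, if $t\to\infty$ and $t=o(n)$, then
\[
U(n,t)=(1+o(1))\,\frac n{2t}.
\]
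\end{theorem}
\begin{proof}
Combine Lemmas~\ref{l:openupper} and~\ref{l:openlower}.
\end{proof}

\section{Extensions and Open Problems}\label{s:ext}
Our algorithms use equal bids and zero bids, and the ranking does not reveal
which bids are equal. Kao et al.\ forbid zero bids and break ties at random.
The next lemma shows that these differences hardly matter.

\begin{lemma}\label{l:ties}
Suppose that ties are broken by an arbitrary rule. Suppose also, if desired,
that all bids must be positive, or that the bids of each disadvantaged bidder
must be distinct, or both. Then $V(n,R)$, $U(n,t)$, and the values in
\S\ref{s:many} change by at most $1$.
\end{lemma}
\begin{proof}
Take bids of $\A$ in our model, increased if necessary to exhaust his budget.
He can remove the largest one and spread it evenly over all the objects. His
bids are then positive, and he keeps all but at most one of his objects under
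any tie rule.

Conversely, fix $\delta_1>\cdots>\delta_n>0$ with sum $1/n$, and let each
disadvantaged bidder replace $b_r$ by $(1-1/n)b_r+\delta_r$. These bids are
positive and distinct, and they give $\A$ the same information as before.
Suppose that $\A$ answers them with $a_1,\ldots,a_n$. If he replaces the
largest $a_i$ by 0 and divides the others by $1-1/n$, he stays within budget.
Against the original bids in our model, he then wins all but at most one of
the same objects.
\end{proof}

The adversary of \S\ref{s:two} does not need the whole ranking.

\begin{lemma}
In the two-bidder case, suppose that the ranks are divided into fixed
intervals of length at most $d$, and that $\A$ learns only the interval of
each object. Then $\B$'s optimal guarantee lies between $ne^{-R}-2$ and
$ne^{-R}+d+1$.
\end{lemma}
\begin{proof}
The lower bound follows from Theorem~\ref{t:two}. For the upper bound, $\A$
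numbers the objects in any order consistent with the intervals. The object
numbered $r$ has rank greater than $r-d$. So he wins every object numbered
$r>j^*+d$ by bidding $1/(r-d)$, at a total cost of at most $h(j^*)\le R$.
\end{proof}

For fixed $\epsilon>0$, intervals of length at most $\epsilon n$ can be found
with $O(n)$ comparisons by repeated median selection \cite{BFPRT}. Against
distinct bids and an equal budget, linearly many comparisons thus suffice to
hold $\B$ to $(1/e+\epsilon)n+1$ objects.

Three questions remain. First, we have not determined the limiting share
$V_k(n)/n$ for any fixed $k\ge3$. By Lemma~\ref{l:shift}, uniform rankings do
not attain it. Second, Theorems~\ref{t:two} and~\ref{t:open} cover $t=0$ and
$t\to\infty$, but we do not know the limiting share $U(n,t)/n$ even for
$t=1$. Third, \S\ref{s:two} shows that, for large $n$, no algorithm is optimal
both with and without the leak. A bidder who cannot tell whether his ranking
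has leaked would want to know the best tradeoff between the two guarantees.

\begin{thebibliography}{99}

\bibitem{AEFT}
{\sc N.~Alon, Y.~Emek, M.~Feldman, and M.~Tennenholtz}, {\em Adversarial
leakage in games}, SIAM J. Discrete Math., 27 (2013), pp.~363--385.

\bibitem{BS}
{\sc D.~Bergemann and K.~H. Schlag}, {\em Pricing without priors}, J. Eur.
Econ. Assoc., 6 (2008), pp.~560--569.

\bibitem{BFPRT}
{\sc M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan},
{\em Time bounds for selection}, J. Comput. System Sci., 7 (1973),
pp.~448--461.

\bibitem{BEJ}
{\sc E.~Boix-Adser\`a, B.~L. Edelman, and S.~Jayanti}, {\em The multiplayer
Colonel Blotto game}, arXiv:2002.05240, 2020.

\bibitem{BCLO}
{\sc A.~Boldyreva, N.~Chenette, Y.~Lee, and A.~O'Neill},
{\em Order-preserving symmetric encryption}, in Proceedings of EUROCRYPT,
2009, pp.~224--241.

\bibitem{BGL}
{\sc J.-T. Brethouwer, B.~van Ginkel, and R.~Lindelauf}, {\em General Lotto
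games with scouts: Information versus strength}, arXiv:2404.05841, 2024.

\bibitem{CPM}
{\sc R.~Chandan, K.~Paarporn, and J.~R. Marden}, {\em When showing your hand
pays off: Announcing strategic intentions in Colonel Blotto games},
arXiv:2002.11648, 2020.

\bibitem{CKL}
{\sc Y.~Chen, M.-Y. Kao, and H.-I. Lu}, {\em Optimal bid sequences for
multiple-object auctions with unequal budgets}, arXiv:cs/0102008, 2001.

\bibitem{DPM}
{\sc G.~Diaz-Garcia, K.~Paarporn, and J.~R. Marden}, {\em The value of
compromising strategic intent in General Lotto games}, arXiv:2410.01129, 2024.

\bibitem{GM}
{\sc J.~P. Gilbert and F.~Mosteller}, {\em Recognizing the maximum of a
sequence}, J. Amer. Statist. Assoc., 61 (1966), pp.~35--73.

\bibitem{GW}
{\sc O.~Gross and R.~Wagner}, {\em A continuous Colonel Blotto game}, Research
Memorandum RM-408, RAND Corporation, 1950.

\bibitem{KQT}
{\sc M.-Y. Kao, J.~Qi, and L.~Tan}, {\em Optimal bidding algorithms against
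cheating in multiple-object auctions}, SIAM J. Comput., 28 (1999),
pp.~955--969; arXiv:cs/0011023.

\bibitem{Kie}
{\sc J.~Kiefer}, {\em Optimum sequential search and approximation methods
under minimum regularity assumptions}, J. Soc. Indust. Appl. Math., 5 (1957),
pp.~105--136.

\bibitem{PM}
{\sc K.~Paarporn and J.~R. Marden}, {\em Beyond arbitrary allocations:
Security values in constrained General Lotto games}, arXiv:2604.06329, 2026.

\bibitem{Rob}
{\sc B.~Roberson}, {\em The Colonel Blotto game}, Econom. Theory, 29 (2006),
pp.~1--24.

\bibitem{RZ}
{\sc S.~Rubinstein-Salzedo and Y.~Zhu}, {\em The asymmetric Colonel Blotto
game}, arXiv:1708.07916, 2017.

\bibitem{Xu}
{\sc H.~Xu, A.~X. Jiang, A.~Sinha, Z.~Rabinovich, S.~Dughmi, and M.~Tambe},
{\em Security games with information leakage: Modeling and computation},
arXiv:1504.06058, 2015.

\end{thebibliography}

\end{document}
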